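# In-Context Retrieval with Arbitrary Learners: A Localization Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context retrieval (ICR) predicts the label of a query from $n$ demonstrations selected for that query out of a corpus of size $m$. We characterize the binary classification problems on which ICR can succeed, up to polynomials in $n$ and $\log m$. The retriever and the predictor are arbitrary, and retrieval may take many rounds, each depending on the labels already seen. We prove that any such learner that tolerates sign-preserving posterior drift can be replaced by one round of *cell retrieval*: partition the feature space in advance, and learn from i.i.d. demonstrations in the cell of the query. The replacement loses $\delta$ in excess risk. It uses $\mathrm{poly}(n/\delta)$ demonstrations and a corpus whose size has logarithm $\mathrm{poly}(n/\delta)\log^2 (2m)$, regardless of the dimension or the hypothesis class. Without drift tolerance, the statement fails exponentially.

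## 1 Introduction

In standard in-context learning (ICL), a frozen model predicts from i.i.d. demonstrations. In in-context retrieval (ICR), the demonstrations are chosen from a large corpus after the query is known. The basic question is when this choice helps, and why.

Zhu et al. (2026) cast ICR as domain adaptation and analyze it for smooth class posteriors, with nearest-neighbor retrieval followed by a majority vote. In that model retrieval helps because the task is simple near the query. They list the nearest-neighbor model as a limitation. A general learner could combine distant examples, exploit algebraic relations among them, or use the first labels it sees to decide what to retrieve next. The last ability is known to give exponential savings on lookup tasks.

We study all of these learners at once. Call a class of tasks *locally simple* if the feature space can be split into $e^a$ cells, each with a list of $e^b$ classifiers, so that every task is approximated by choosing one classifier per cell. Such a class can be learned with a context of about $b$ demonstrations and a corpus of about $be^a$ examples.

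Our main result is the converse, and it has two conclusions. First, *retrieval is localization*: if any retrieval-based learner succeeds on a class, then the class is locally simple, with $b$ polynomial in $n$ and $a$ polynomial in $n$ and $\log m$. Second, *rounds collapse*: on this scale, one round of retrieval is as powerful as arbitrarily many. The direct simulation of $n$ rounds takes $2^n-1$ demonstrations.

For multi-round learners we make one assumption. The learner must keep its guarantee when the posterior is moved toward $1/2$ without crossing it. This is the standard requirement when one assumes only that the Bayes classifier lies in a given hypothesis class. We show that the assumption cannot be dropped, and that local simplicity cannot be guaranteed with polynomially many cells.

## 2 Related work

**In-context retrieval.** Li, Rawat and Oymak (2024) and Guo et al. (2025) analyze retrieved demonstrations in Gaussian linear models. Zhu et al. (2026) treat nonparametric classification under covariate shift and posterior drift. Basu, Rawat and Zaheer (2022), following Bottou and Vapnik (1992), assume that a task is locally approximable by a simple class and bound the risk of local empirical risk minimization. These works give sufficient conditions for particular learners. To our knowledge, local simplicity was not previously known to be necessary.

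**Active local learning.** Backurs, Blum and Gupta (2020) predict at a given point using few label requests to an unlabeled pool. Their algorithms for Lipschitz functions use random partitions. Our learners have the same access to data, although we do not require their predictions to agree with a single member of the class. Our theorem shows that random partitions suffice for every binary class, with the overheads above.

**Adaptivity.** Ji, Li and Hooi (2026) and W. Li et al. (2026) separate adaptive from non-adaptive retrieval on lookup tasks, in the tradition of pointer chasing (Nisan and Wigderson, 1993). In the other direction, Feldman (2009) shows that membership queries do not help in distribution-free agnostic learning. That result concerns learning a whole classifier, where the sample may be as large as the VC dimension. Our context bounds do not depend on the class.

## 3 A statistical framework for general retrieval

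### 3.1 ICL and ICR as label selection

Let $\mathcal X$ be a finite feature space, such as all token strings of bounded length. None of our bounds depends on $|\mathcal X|$. Let $\mu$ be the feature marginal, and let $\mu_A$ be $\mu$ conditioned on $A$. Labels are $\pm1$. A *task* is a function $f:\mathcal X\to[-1,1]$, with $f(x)=\mathbb E[Y\mid X=x]$. Write $\langle f,g\rangle_\sigma=\sum_x\sigma(x)f(x)g(x)$ and $\|f\|_1=\sum_x\mu(x)|f(x)|$. Logarithms are natural.

The excess risk of a classifier $g$ on a set $A$ is
$$\mathcal E_f(g;A)=\sum_{x\in A}\mu(x)\,|f(x)|\,\mathbf 1\{g(x)f(x)<0\}.$$
Its total excess risk is $\mathcal E_f(g;\mathcal X)=\frac12(\|f\|_1-\langle f,g\rangle_\mu)$.

The corpus consists of $m$ i.i.d. labeled examples, and the query $X_q\sim\mu$ is independent of it. For $1\le n\le m$, an *$(m,n)$-learner* sees $X_q$, all corpus features and a random seed. It opens at most $n$ corpus labels and outputs a prediction $\hat y$. We distinguish three types.

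- An *ICL learner* opens the first $n$ labels.
- A *one-round learner* chooses its labels using the query, the corpus features and the seed. This includes retrieval by any similarity between features.
- A *multi-round learner* may also use the labels already opened.

No computational restriction is imposed. A learner has *risk $\tau$ on a class $\mathcal F$* if its expected excess risk is at most $\tau$ for every $f\in\mathcal F$. Equivalently,
$$\mathbb E[f(X_q)\hat y]\ \ge\ \|f\|_1-2\tau\qquad\text{for all } f\in\mathcal F. \tag{1}$$

### 3.2 Posterior drift

**Definition 1 (Drift closure).** The drift closure of $\mathcal F$ is
$$\mathcal F^\downarrow=\{wf:\ f\in\mathcal F,\ w:\mathcal X\to[0,1]\}.$$

The factor $w$ is the relative signal strength of Zhu et al. (2024). For a class $\mathcal H$ of classifiers, $\mathcal H^\downarrow$ consists of all tasks that have a Bayes classifier in $\mathcal H$. In particular, every agnostic learner for $\mathcal H$ is a learner for $\mathcal H^\downarrow$.

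Our upper bounds allow more general shifts. A source $P$ and a target $Q$ belong to $\Pi(\varepsilon,\kappa,\lambda)$ if $Q_X/P_X\in[1/\lambda,\lambda]$ on the support of $Q_X$ and, outside a set of $Q_X$-mass at most $\varepsilon$, either $f_Q=0$ or $f_P/f_Q\ge\kappa$. Lemma 1 of Zhu et al. (2026) states that every classifier then satisfies
$$\text{target excess risk}\ \le\ \varepsilon+\frac{\lambda}{\kappa}\cdot\text{source excess risk}. \tag{2}$$

### 3.3 Connections to covers and communication

Learning under a fixed marginal is governed by covering numbers (Benedek and Itai, 1991). Random covers can be extracted from a learner by running it on all labelings (Hopkins et al., 2022). Ordinary learning is also closely related to one-way communication under product distributions (Kremer, Nisan and Ron, 1999).

The covers below correspond to *two* messages: the query names a cell, and the task names a classifier. The one-round case of our theorem is a short adaptation of these ideas. A multi-round learner corresponds to a protocol with many messages. Rounds cannot be removed from general protocols, so that case requires an argument specific to labels.

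## 4 A characterization of in-context retrieval

We first define local covers and show that they suffice. We then show that they are necessary.

### 4.1 Local covers and cell retrieval

**Definition 2 (Local cover).** An *$(a,b)$-scheme* is a partition of $\mathcal X$ into at most $e^a$ cells, with a list $\mathcal G_A$ of at most $e^b$ classifiers for each cell $A$. Its *loss* on $f$ is
$$\sum_A\ \min_{g\in\mathcal G_A}\mathcal E_f(g;A).$$
A class $\mathcal F$ is *$(a,b,\tau)$-local* if there is a random $(a,b)$-scheme whose expected loss is at most $\tau$ for every $f\in\mathcal F$.

There are finitely many schemes. By the minimax theorem, it therefore suffices to find, for each finitely supported prior on $\mathcal F$, one scheme with average loss at most $\tau$. Also, $\mathcal F$ and $\mathcal F^\downarrow$ are local with the same parameters, because $\mathcal E_{wf}\le\mathcal E_f$.

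*Cell retrieval* draws a scheme and opens the first $n$ corpus labels in the cell $A$ of the query, or all of them if there are fewer. It predicts with an empirical risk minimizer from $\mathcal G_A$. Conditional on the cell, this is ordinary ICL.

**Proposition 1 (Cell retrieval).** *Let $\mathcal F$ be $(a,b,\tau)$-local, with $b\ge1$.*

*(i) Cell retrieval has risk $\tau'=\tau+\sqrt{b/n}+\sqrt{be^a/m}$ on $\mathcal F^\downarrow$. If $P_X=\mu$, $f_P\in\mathcal F^\downarrow$ and $(P,Q)\in\Pi(\varepsilon,\kappa,\lambda)$, its expected target excess risk is at most $\varepsilon+\lambda\tau'/\kappa$.*

*(ii) If $\mathcal F$ is $(a,b,\tau)$-local under every marginal, then a single one-round learner has risk $\tau+\sqrt{b/n}+n^2e^a/m$ on $\mathcal F^\downarrow$ under every marginal.*

The proof is in Appendix B.1.

### 4.2 Localization of arbitrary learners

**Definition 3 (Unpredictable prior).** A finitely supported prior $\pi$ on tasks is *$(a,b,\gamma)$-unpredictable* if
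$$\mathbb E_{f\sim\pi}\max_{g\in\mathcal G}\ \langle f,g\rangle_{\mu_A}\le\gamma$$
for every set $A$ with $\mu(A)\ge e^{-a}$ and every list $\mathcal G$ of at most $e^b$ functions $\mathcal X\to[-1,1]$.

Here $A$ is fixed before $f$ is drawn. An individual task may still be constant on large sets, and a multi-round learner might hope to find them. The next result says that it cannot exploit them.

**Proposition 2 (Unpredictability survives adaptivity).** *There is an absolute constant $C_0$ with the following property. Let $\delta\in(0,1)$, $b=1/\gamma=(2n/\delta)^{C_0}$ and $a=b\log^2(2m)$. If $\pi$ is $(a,b,\gamma)$-unpredictable, then every multi-round $(m,n)$-learner satisfies*
$$\mathbb E_{f\sim\pi}\,\mathbb E[f(X_q)\hat y]\le\delta .$$

The proof, in Appendix B.2, compares a run of the learner with a run on fair coin flips. A direct induction doubles either the error or the size of the tests in each round. We instead fix one family of small tests and discard the histories that these tests recognize as far too likely. On the surviving histories, the next label looks fair even to much larger tests (Lemma 3). These larger tests include the discarding rule itself. Hence few histories are discarded, and errors add across rounds.

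We can now state the main result.

**Theorem 1 (Localization).** *Let $\mu$ be any marginal and $\mathcal F$ any class of tasks.*

*(i) If a one-round $(m,n)$-learner has risk $\tau$ on $\mathcal F$, then $\mathcal F$ is $(n\log m,\ n\log2,\ \tau)$-local. For an ICL learner, the first parameter can be taken to be $0$.*

*(ii) If a multi-round $(m,n)$-learner has risk $\tau$ on $\mathcal F^\downarrow$, then for every $\delta\in(0,1)$ the class $\mathcal F$ is $(a,b,\tau+\delta)$-local, with*
$$b=(2n/\delta)^C,\qquad a=(2n/\delta)^C\log^2(2m).$$
*Here $C$ is an absolute constant.*

The proof is in Appendix B.3. Let $\mathrm{Ret}(\tau)$ be the least value of $n+\log m$ over multi-round learners with risk $\tau$ on $\mathcal F^\downarrow$. Let $\mathrm{Loc}(\tau)$ be the least value of $a+b$, with $b\ge1$, for which $\mathcal F$ is $(a,b,\tau)$-local. Combining Theorem 1 with Proposition 1 gives the following.

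**Corollary 1 (Characterization and round collapse).** *There is an absolute constant $C'$ such that, for every class, marginal and $\delta\in(0,1)$,*
$$\mathrm{Ret}(\tau+\delta)\le C'\,\mathrm{Loc}(\tau)/\delta^2,\qquad \mathrm{Loc}(\tau+\delta)\le\big(2\,\mathrm{Ret}(\tau)/\delta\big)^{C'}.$$
*Any multi-round $(m,n)$-learner with risk $\tau$ on $\mathcal F^\downarrow$ can be replaced by cell retrieval with risk $\tau+\delta$, context size $n'$ and corpus size $m'$, where*
$$n'\le(2n/\delta)^{C'},\qquad \log m'\le(2n/\delta)^{C'}\log^2(2m).$$
*If the original guarantee holds under every marginal, then a single one-round learner attains these bounds under every marginal.*

**Comparison of ICL and ICR.** ICL is the case $a=0$. By Theorem 1(i) and Proposition 1, its context size is determined by the size of a global random cover, up to a factor $O(\delta^{-2})$ and slack $\delta$ in risk. With cost measured by $n+\log m$, retrieval therefore gives a superpolynomial saving exactly when local covers are superpolynomially cheaper than global ones, up to the same slack. Two special cases illustrate local covers.

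- **Smooth posteriors.** Let $\mathcal X\subset[0,1]^d$, and let the tasks be $\alpha$-Hölder with a fixed constant. Cubes of side $n^{-1/(2\alpha)}$, each with the two constant classifiers, have loss $O(n^{-1/2})$. Proposition 1 gives risk $O(n^{-1/2})$ once $m\ge n^{1+d/(2\alpha)}$. These are the rate and corpus threshold of Zhu et al. (2026) at margin exponent zero.

- **VC classes.** Let $\mathcal H$ have dual VC dimension $d^*$. Given a prior $\pi$, consider the pseudometric $\pi\{h:h(x)\ne h(x')\}$, as in Chazelle and Welzl (1989). By Haussler (1995), it has a $\tau$-net of at most $e(d^*+1)(2e/\tau)^{d^*}$ points. The Voronoi cells, with constant classifiers, have average loss at most $\tau$. Thus, given a large enough corpus, $O(\tau^{-2})$ demonstrations give risk $2\tau$ on $\mathcal H^\downarrow$, whatever the VC dimension.

## 5 Examples

One family shows that neither the drift assumption nor the large number of cells in Theorem 1 can be avoided. Let $\mu$ be uniform on $[M]^k$, with $M\ge2$, and let
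$$\mathcal H_{k,M}=\{x\mapsto\chi(x_j):\ j\in[k],\ \chi:[M]\to\{\pm1\}\}.$$

**Proposition 3 (Limits of localization).**

*(i) If $\mathcal H_{k,M}$ is $(a,b,1/4)$-local, then $a\ge k(\frac18\log M-1)$ or $b\ge\sqrt M/32$.*

*(ii) A one-round learner with $n=O(k\log 2k)$ and $m=O(M+n)$ has risk $1/8$ on $\mathcal H_{k,M}^\downarrow$.*

*(iii) For all large $n$, there are a marginal and a noiseless class on which two rounds of retrieval attain risk $1/100$ with $n$ labels and $m=O(2^n)$, although every local cover with loss $1/8$ has $a+b\ge2^{\Omega(n)}$.*

The proof is in Appendix B.4. Take $M=2^k$ in (i) and (ii). Then any cover with loss $1/4$ and $b=\mathrm{poly}(n)$ needs $m^{\Omega(n/\log n)}$ cells. Part (iii) shows that Theorem 1(ii) is false with $\mathcal F$ in place of $\mathcal F^\downarrow$.

## 6 Conclusions & Limitations

Local simplicity is necessary and sufficient for drift-tolerant in-context retrieval, up to polynomials in the context size and the logarithm of the corpus size. Exponential gains from multi-round retrieval, on this scale, require the labels to carry guidance that sign-preserving drift can remove.

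The exponent $C$ given by the proof is large, so the theorem is structural and does not give practical rates. The partition depends on the class and need not be efficiently computable. We treat only binary labels. Finally, Proposition 3 rules out local covers with polynomially many cells, but we do not know whether a more general one-round learner can match a multi-round learner with polynomial overhead in both $n$ and $m$.

# Appendix

## A Two-message tests

### A.1 Standard tools

Part (b) below is rejection sampling as used in communication complexity (Harsha et al., 2010). Part (c) is the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012), which Blanc and Valiant (2024) use to remove a different kind of adaptivity. All information quantities concern finitely valued variables.

**Lemma 1.**

*(a) For distributions $\sigma,\sigma'$ and an event $E$ with $\sigma'(E)\le e^{-s}$, $s>0$, we have $\sigma(E)\le(\mathrm{KL}(\sigma\|\sigma')+1)/s$.*

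*(b) Let $R$ be a positive integer, $\sigma$ a distribution, and $\sigma_u\le R\sigma$ a family of sub-probability measures. Given a shared list of $R$ i.i.d. draws from $\sigma$ and shared coins, a party who knows $u$ can select one entry, or none, so that the selected value has sub-probability law $\sigma_u/2$.*

*(c) Let $C_0,C_1,\dots$ be conditionally i.i.d. given $(U,V)$, with $I(C_0;U\mid V)\le B$. For every $\xi>0$ there is $s\ge 0$ such that*
$$I(C_0;C_{s+1}\mid V,C_1,\dots,C_s)\le\xi,\qquad I(C_1,\dots,C_s;U\mid V)\le B^2/\xi .$$

*Proof.* (a) Data processing gives $\mathrm{KL}(\sigma\|\sigma')\ge s\,\sigma(E)-\log2$.

(b) Accept an entry $x$ with probability $\sigma_u(x)/(R\sigma(x))$. If $\sigma_u$ has mass $t>0$, the first accepted entry has law $\sigma_u\cdot(1-(1-t/R)^R)/t$. The last factor lies in $[1/2,1]$. Discard the entry with the probability that makes it $1/2$.

(c) By the chain rule, the first quantities sum over $s$ to at most $B$. Hence one with $s\le B/\xi$ is at most $\xi$. Conditional independence bounds the second quantity by $sB$. ∎

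**Lemma 2.** *Let $\pi$ be $(a,b,\gamma)$-unpredictable. For every distribution $\sigma\ll\mu$ and every list $\mathcal G$ as in Definition 3,*
$$\mathbb E_\pi\max_{g\in\mathcal G}\langle f,g\rangle_\sigma\le\gamma+\frac{\mathrm{KL}(\sigma\|\mu)+1}{a}.$$

*Proof.* Let $A_u=\{x:\sigma(x)>u\mu(x)\}$. Then $\sigma=\int_0^\infty\mu(A_u)\,\mu_{A_u}\,du$, and the weights $\mu(A_u)$ integrate to one. By convexity, it suffices to bound the contribution of each level. Levels with $\mu(A_u)\ge e^{-a}$ contribute at most $\gamma$ in total. If $A$ is the largest remaining level set, the remaining weight is at most $\int_0^\infty\mu(A_u\cap A)\,du=\sigma(A)$. Apply Lemma 1(a). ∎

### A.2 Tests and the key lemma

An *$(a,b)$-function* of a task $f$ and an input $\omega$ is a function of the form
$$\varphi\big(\omega,\ W(f,\ell(\omega))\big),$$
where $\ell$ takes at most $e^a$ values and $W$ takes at most $e^b$ values. Thus the holder of $\omega$ sends $\ell$, receives $W$, and decides. An *$(a,b)$-test* is a convex combination of $[0,1]$-valued $(a,b)$-functions. Taking convex combinations allows shared randomness.

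We use three immediate closure properties.

- If $\psi$ is a test, so is $1-\psi$.
- A product of tests is a test whose parameters are the sums of their parameters.
- If $\omega^+$ is drawn from a kernel depending only on $\omega$, then $\mathbb E[\psi(f,\omega^+)\mid f,\omega]$ is a test of $(f,\omega)$ with the same parameters as $\psi$.

Fix integers $N,R\ge2$, and reals $K\ge4$ and $\beta\in(0,1)$. For a small absolute constant $c_0\in(0,1)$, chosen in Step 5 below, set
$$\begin{aligned}
&\xi=c_0\beta^4, &&\zeta=\big(\xi\beta/(3K)\big)^2,\\
&a_1=\log(R+1), &&b_1=\log(2^N+1),\\
&a_2=a_1/\zeta, &&b_2=b_1/\zeta,\\
&\gamma=\beta^2/(64K), &&B=N+\log(1/\beta)+b_2,\\
&a=\big(2(a_1+a_2)^2/\zeta^4+a_1+1\big)/\gamma,\quad &&b=4(B^2/\xi+1)/\beta+1.
\end{aligned}\tag{3}$$
Thus $b$, $1/\gamma$ and $a/\log^2R$ are bounded by a polynomial in $N,K,1/\beta$.

Let $\nu$ be a law of $(\omega,z)$, with $z\in\mathcal X$ and $\nu(z\mid\omega)\le R\mu(z)$. Write $\mathbb E_0$ for expectation under $\pi\otimes\nu$.

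**Lemma 3 (Domination by small tests removes bias for large tests).** *Let $\pi$ be $(a,b,\gamma)$-unpredictable. Let $\Lambda(f,\omega)\in[0,2^N]$ satisfy $\mathbb E_0\Lambda\le1$ and*
$$\mathbb E_0[\Lambda\psi]\le K\,\mathbb E_0\psi+\zeta\quad\text{for every $(a_1,b_1)$-test $\psi$ of $(f,\omega)$.} \tag{4}$$
*Then $|\mathbb E_0[\Lambda(f,\omega)f(z)\psi]|\le\beta$ for every $(a_2,b_2)$-test $\psi$ of $(f,(\omega,z))$.*

*Proof.* Suppose not. By linearity, there is an $(a_2,b_2)$-function with $|\varphi|\le1$ such that
$$\mathbb E_0\big[\Lambda(f,\omega)\,f(z)\,\varphi(\omega,z,W(f,\ell(\omega,z)))\big]>\beta. \tag{5}$$
In particular, $p:=\mathbb E_0\Lambda\in(\beta,1]$. Put
$$c=(\omega,\ell(\omega,z)),\qquad D=(c,W(f,\ell(\omega,z))).$$
Then $D$ is a function of $(f,c)$, and we may write $\varphi=\varphi(D,z)$. We will construct lists that contradict Lemma 2.

**Step 1: A tag that does not depend on the task.** We have $I_\nu(c;z)\le\log R+a_2\le a_1+a_2$. Apply Lemma 1(c) to conditionally i.i.d. copies of $c$ given $z$, and call the tuple of pinned copies $\theta$. This extends $\nu$ to $(z,\theta,\omega,\omega')$, where $\omega'$ is another copy of $\omega$ and the variables $\theta,\omega,\omega'$ are independent given $z$. Define $c'$ and $D'$ from $\omega'$ and the same $z$ and $f$. We can ensure that
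$$I_\nu(c;c'\mid\theta)\le\zeta^4/2,\qquad I_\nu(\theta;z)\le2(a_1+a_2)^2/\zeta^4. \tag{6}$$
Let
$$J=\frac{\nu(c,c'\mid\theta)}{\nu(c\mid\theta)\,\nu(c'\mid\theta)},\qquad E=\{|1/J-1|>\zeta\}.$$
Pinsker's inequality gives $\mathbb E_0|1/J-1|\le\zeta^2$. Hence $\nu(E)\le\zeta$.

**Step 2: The event $E$ stays rare after tilting.** Write $\Lambda'=\Lambda(f,\omega')$ and
$$\rho=\mathbb E_0[\Lambda\mid f,z],\qquad \bar\rho=\mathbb E_0[\Lambda\mid f,\theta].$$
Let $\mathbb P$ have density $\Lambda\Lambda'/(p\rho)$ with respect to $\pi\otimes\nu$, with density zero where $\rho=0$. Write $\mathbb E$ for its expectation. Under $\mathbb P$, the triple $(f,\omega,z)$ has density $\Lambda/p$. Given $(f,z)$, the variables $\theta,\omega,\omega'$ are independent, the last two are identically distributed, and $\theta\sim\nu(\cdot\mid z)$.

Let $u=\nu(E\mid z,\omega,\omega')$, so that $\mathbb P(E)=\mathbb Eu$. Consider
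$$\psi(f,\omega)=\frac14\,\mathbb E_0\Big[\frac{\Lambda'u}{\max(\rho,1)}\ \Big|\ f,\omega\Big].$$
This is an $(a_1,b_1)$-test, by two uses of Lemma 1(b). The holder of $\omega$ selects $z$ according to $\nu(z\mid\omega)\le R\mu(z)$. The holder of $f$ then selects $\omega'$ according to the sub-probability measure
$$\nu(\omega'\mid z)\,\Lambda'/\max(\rho,1)\le2^N\nu(\omega'\mid z).$$
The output is $u$ if both selections succeed, and zero otherwise.

Applying (4) to the test $\omega'\mapsto\mathbb E_0[u\mid\omega']$, which uses no messages, gives $4\mathbb E_0\psi\le\mathbb E_0[\Lambda'u]\le(K+1)\zeta$. Applying (4) to $\psi$ now gives
$$p\,\mathbb E[u\min(\rho,1)]=4\mathbb E_0[\Lambda\psi]\le K(K+1)\zeta+4\zeta\le2K^2\zeta.$$
Also $p\,\mathbb P(\rho<s)\le s$ for every $s>0$. Taking $s=K\sqrt\zeta\le1$ yields
$$\mathbb P(E)\le\frac{s+2K^2\zeta/s}{p}\le\frac{3K\sqrt\zeta}{\beta}=\xi. \tag{7}$$

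**Step 3: Two likelihood ratios.** For a positive random variable $r$, write $r\approx1$ if $\mathbb E\min(1,|\log r|)=O(\sqrt\xi)$. All implied constants are absolute. This relation is preserved by products of a bounded number of factors.

Suppose $r$ is the ratio of a sub-probability measure to the $\mathbb P$-law of some variables. Then $r\approx1$ if and only if these measures are $O(\sqrt\xi)$-close in $\ell_1$. This follows from
$$(1-r)_+\le\min(1,|\log r|)\le2|r-1|,$$
since their $\ell_1$ distance lies between $\mathbb E|r-1|$ and $2\mathbb E(1-r)_+$.

By (7) and $\zeta\le\xi$, we have $J\approx1$. The definition of $\mathbb P$ gives
$$\begin{aligned}
\mathbb P(c\mid f,\theta)&=\nu(c\mid\theta)\Lambda/\bar\rho, & \mathbb P(z\mid f,\theta)&=\nu(z\mid\theta)\rho/\bar\rho,\\
\mathbb P(z\mid f,\theta,c)&=\nu(z\mid\theta,c), & \mathbb P(z,c,c'\mid f,\theta)&=\nu(z,c,c'\mid\theta)\Lambda\Lambda'/(\rho\bar\rho).
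\end{aligned}\tag{8}$$
Interpret a conditional measure on a null event as zero, and define
$$r_1=\frac{\nu(z\mid\theta)}{\mathbb P(z\mid f,\theta)},\qquad
r_2=\frac{\mathbb P(c\mid f,\theta)\,\mathbb P(c'\mid f,\theta)\,\nu(z\mid\theta,c,c')}{\mathbb P(z,c,c'\mid f,\theta)}.$$
Both have mean at most one, and (8) gives $r_1r_2=1/J$. Let $\Phi(r)=r-1-\log r$, which is at least $\frac13\min(1,|\log r|)^2$. Off $E$ we have $\log J\le2\zeta$, so
$$\mathbb E\big[\mathbf 1_{E^c}(\Phi(r_1)+\Phi(r_2))\big]\le2-2(1-\xi)+2\zeta\le4\xi.$$
By Cauchy–Schwarz and (7), $r_1\approx1$ and $r_2\approx1$.

**Step 4: A short summary of the task.** By (8), Jensen's inequality and $\mathbb E[1/\bar\rho]\le1/p$,
$$I(D;f\mid\theta)\le b_2+\mathbb E\log\frac{\mathbb P(c\mid f,\theta)}{\nu(c\mid\theta)}\le b_2+N+\log(1/p)\le B.$$
Apply Lemma 1(c) to i.i.d. draws from $\mathbb P(D\mid f,\theta)$. Call the pinned tuple $\Omega$, and adjoin it to $\mathbb P$ so that it is independent of all other variables given $(f,\theta)$. Put $V=(\theta,\Omega)$. Then
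$$I(\Omega;f\mid\theta)\le B^2/\xi, \tag{9}$$
and two further independent draws from $\mathbb P(D\mid f,\theta)$ have mutual information at most $\xi$ given $V$.

Since $r_2\approx1$, the law of $(V,D,D',z)$ changes by $O(\sqrt\xi)$ if we replace $D,D'$ by two such draws and then draw $z$ from $\nu(\cdot\mid\theta,c,c')$. Pinsker's inequality and the triangle inequality therefore give
$$r_3:=\frac{\mathbb P(D\mid V)\,\mathbb P(D'\mid V)\,\nu(z\mid\theta,c,c')}{\mathbb P(D,D',z\mid V)}\approx1.$$
Since $r_1\approx1$,
$$\big\|\mathbb P(f,V,z)-\mathbb P(f,V)\,\nu(z\mid\theta)\big\|_1=O(\sqrt\xi). \tag{10}$$
Summing out $f$ shows that $r_4:=\nu(z\mid\theta)/\mathbb P(z\mid V)\approx1$.

By (8), $\mathbb P(D\mid V,z)=\mathbb P(D\mid V)\,\nu(z\mid\theta,c)/\mathbb P(z\mid V)$. Conditional independence under $\nu$ gives
$$\nu(z\mid\theta,c)\,\nu(z\mid\theta,c')=J\,\nu(z\mid\theta)\,\nu(z\mid\theta,c,c').$$
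Combining these identities, we obtain
$$\frac{\mathbb P(D\mid V,z)\,\mathbb P(D'\mid V,z)}{\mathbb P(D,D'\mid V,z)}=J\,r_3\,r_4\approx1. \tag{11}$$

**Step 5: The summary predicts the task.** Let
$$\hat g=\mathbb E[\varphi(D,z)\mid f,z],\qquad g_V(z)=\mathbb E[\varphi(D,z)\mid V,z].$$
Since $D$ and $V$ are independent given $(f,z)$, we have $g_V(z)=\mathbb E[\hat g\mid V,z]$. Since $D,D'$ are i.i.d. given $(f,z)$, (11) gives
$$\mathbb E\hat g^2=\mathbb E[\varphi(D,z)\varphi(D',z)]\le\mathbb E\,g_V(z)^2+O(\sqrt\xi).$$
Hence $\mathbb E(\hat g-g_V(z))^2=O(\sqrt\xi)$. By (5), $\mathbb E[f(z)\hat g]>\beta$. Together with (10), this gives
$$\mathbb E\,\langle f,g_V\rangle_{\nu(\cdot\mid\theta)}\ge\beta-O(\xi^{1/4})\ge\beta/2, \tag{12}$$
provided the absolute constant $c_0$ is small enough. Here $\nu(\cdot\mid\theta)$ denotes the conditional law of $z$.

**Step 6: From summaries to lists.** Let $T=\lceil e^{b-1}\rceil$, so that $T+1\le e^b$. The event $\mathbb P(\Omega\mid f,\theta)>T\,\mathbb P(\Omega\mid\theta)$ has probability at most $1/T$ under $\mathbb P(f,\theta)\mathbb P(\Omega\mid\theta)$. By (9) and Lemma 1(a), it has $\mathbb P$-probability at most $\beta/4$.

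For each $\theta$, draw $\Omega^1,\dots,\Omega^T$ independently from $\mathbb P(\Omega\mid\theta)$, and set
$$\mathcal G_\theta=\{0\}\cup\{g_{(\theta,\Omega^i)}:i\le T\},\qquad v(f,\theta)=\max_{g\in\mathcal G_\theta}\langle f,g\rangle_{\nu(\cdot\mid\theta)}\in[0,1].$$
Apply Lemma 1(b) to $\mathbb P(\Omega\mid f,\theta)$ with the preceding event removed, using the zero function when nothing is selected. By (12), the average of $\mathbb Ev$ over the lists is at least $\frac12(\beta/2-\beta/4)$. Fix lists for which $\mathbb Ev\ge\beta/8$.

The function $\frac12\mathbb E_0[v\mid f,\omega]$ is an $(a_1,b_1)$-test. Indeed, the first party selects $z$, and the second replies with a bit of mean $\mathbb E_0[v\mid f,z]$. By (4),
$$\beta^2/8\le p\,\mathbb Ev=\mathbb E_0[\Lambda v]\le K\,\mathbb E_0v+2\zeta.$$
Hence $\mathbb E_0v\ge\beta^2/(16K)=4\gamma$.

On the other hand, $f$ and $\theta$ are independent under $\mathbb E_0$, and
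$$\mathbb E_0\,\mathrm{KL}(\nu(\cdot\mid\theta)\|\mu)\le I_\nu(\theta;z)+\log R.$$
Lemma 2, (6) and the choice of $a$ give $\mathbb E_0v\le2\gamma$. This is a contradiction. ∎

## B Proofs

### B.1 Proof of Proposition 1 (cell retrieval)

(i) By Hoeffding's maximal inequality, empirical risk minimization over $e^b$ classifiers on $k\ge1$ samples has expected risk within $\sqrt{b/(2k)}\le\sqrt{b/(k+1)}$ of the best in the list. The last bound also holds for $k=0$, since $b\ge1$.

A cell $A$ of positive mass contains $M_A\sim\mathrm{Bin}(m,\mu(A))$ corpus points, and $\mathbb E[1/(M_A+1)]\le1/(m\mu(A))$. The expected excess risk is therefore at most the expected loss of the scheme plus
$$\sqrt{b/n}+\sum_A\sqrt{b\mu(A)/m}\le\sqrt{b/n}+\sqrt{be^a/m}.$$
The target bound follows from (2).

(ii) Let $\hat\mu$ be the empirical distribution of the $m+1$ features, including the query. Given this multiset, the query is a uniformly random member. Draw a scheme for $\hat\mu$, and draw $n$ indices with replacement from the points in the cell of the query. If an index repeats or is that of the query, predict arbitrarily. Otherwise, open these labels and minimize the empirical risk.

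In a cell with $M$ points, failure has probability at most $n^2/M$. Its overall probability is thus at most $n^2e^a/m$. Outside failure, the learner can be coupled with one that receives a fresh label at every draw. That learner has risk at most $\tau+\sqrt{b/n}$ under $\hat\mu$. Averaging over $\hat\mu$ proves the claim. ∎

### B.2 Proof of Proposition 2 (unpredictability survives adaptivity)

Suppose the learner has average correlation greater than $\delta$. We may assume that it opens exactly $n$ distinct labels. Put $N=n+1$.

**Step 1: Removing the corpus.** Let $(z_1,y_1)$ be the query and its unseen label. Let $(z_t,y_t)$, for $2\le t\le N$, be the opened examples in order. Write $\omega_t=(z_s,y_s)_{s\le t}$.

Let $\nu$ be the law of $\omega_N$ when $f=0$, and put $q_t(z)=\nu(z_t=z\mid\omega_{t-1})$. On null histories, set $q_t=\mu$. Under $\nu$, each $y_t$ is a fresh fair sign.

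Under a task $f$, the joint law of all features, the seed and $\omega_N$ has density $L_N$ with respect to its law under $f=0$, where
$$L_t(f,\omega_t)=\prod_{s\le t}(1+y_sf(z_s))\in[0,2^t].$$
Consequently, neither the kernels $q_t$ nor $\mathbb E[\hat y\mid\omega_N]$ depend on $f$. The statistic $y_1\mathbb E[\hat y\mid\omega_N]$ has mean zero under $\nu$ and mean greater than $\delta$ when $f\sim\pi$. The two laws of $\omega_N$ therefore have total variation distance greater than $\delta/2$.

A union bound over sequences of distinct corpus indices gives
$$\prod_{s\le t}\frac{q_s(z_s)}{\mu(z_s)}\le m^n.$$
Under every task, $\prod_{s<t}\mu(z_s)/q_s(z_s)$ has mean at most one. By Markov's inequality, $q_t(z_t)>R_0\mu(z_t)$ has probability at most $m^n/R_0$.

Take $R_0=\lceil8Nm^n/\delta\rceil$. Modify each kernel by redrawing from $\mu$ whenever this event occurs. Under every task, including $f=0$, this changes the law of $\omega_N$ by at most $\delta/8$. Keep the notation $\nu,q_t$ for the modified process. Then $q_t\le R\mu$ with $R=R_0+1$. Moreover, some event $F$ determined by $\omega_N$ satisfies
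$$\mathbb E_0[L_N\mathbf 1_F]>\nu(F)+\delta/4. \tag{13}$$

Set $K=8N/\delta$ and $\beta=\delta/(16N^2)$, and define the other parameters by (3). We have $\log R=O(n\log(2m)+\log(2n/\delta))$. Hence, for a large enough absolute constant $C_0$, the hypothesis of the proposition implies the unpredictability required by Lemma 3.

**Step 2: Discarding recognizable histories.** Fix $t\ge1$ and start with the weight $L_t$. While some $(a_1,b_1)$-test $\psi$ violates (4) for the current weight, multiply the weight by $1-\psi$.

Each step removes more than $K\mathbb E_0\psi+\zeta$ of an initial mass of one. Thus fewer than $1/\zeta$ tests $\psi_i$ are used, and $\sum_i\mathbb E_0\psi_i\le1/K$. It follows that $\Psi_t=1-\prod_i(1-\psi_i)$ is an $(a_2,b_2)$-test with $\mathbb E_0\Psi_t\le1/K$. Define
$$\Lambda_0=1,\qquad \Lambda_t=L_t\prod_{s\le t}(1-\Psi_s).$$
Since $\Lambda_t\le L_t(1-\Psi_t)$, each $\Lambda_t$ satisfies (4). So does $\Lambda_0$.

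**Step 3: Errors add across rounds.** Put $\Lambda_t^-=\Lambda_{t-1}(1+y_tf(z_t))$, so that $\Lambda_t=\Lambda_t^-(1-\Psi_t)$. We claim that every $(a_2,b_2)$-test $\psi$ of $(f,\omega_t)$ satisfies
$$\mathbb E_0[\Lambda_t^-\psi]\le\mathbb E_0\psi+t\beta. \tag{14}$$
Apply Lemma 3 to $\Lambda_{t-1}$, separately for the two values of $y_t$. This gives
$$\mathbb E_0[\Lambda_t^-\psi]\le\mathbb E_0[\Lambda_{t-1}\psi']+\beta,\qquad \psi'=\mathbb E_0[\psi\mid f,\omega_{t-1}].$$
The function $\psi'$ is again an $(a_2,b_2)$-test, with the same mean as $\psi$. Since $\Lambda_0=1$ and $\Lambda_{t-1}\le\Lambda_{t-1}^-$ for $t\ge2$, induction proves (14).

**Step 4: Few histories are discarded.** We have $\mathbb E_0\Lambda_t^-=\mathbb E_0\Lambda_{t-1}$. Applying (14) to $\Psi_t$ shows that round $t$ discards mass at most $1/K+t\beta$. Hence
$$\mathbb E_0[L_N-\Lambda_N]\le N/K+N^2\beta.$$
Applying (14) to $\mathbf 1_F$ now gives
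$$\mathbb E_0[L_N\mathbf 1_F]\le\nu(F)+N\beta+N/K+N^2\beta\le\nu(F)+\delta/4.$$
This contradicts (13). ∎

### B.3 Proof of Theorem 1 (localization)

**Part (i).** Fix the corpus features and the seed, and assume that exactly $n$ labels are opened. Partition the queries by the tuple of retrieved indices. This gives at most $m^n$ cells, or one cell for an ICL learner. For each cell, list the $2^n$ classifiers obtained by supplying all possible labels.

On each cell, the expected excess risk of the learner is an average of the excess risks of the listed classifiers. It is therefore at least their minimum. Sum over cells and average over the features and the seed.

**Part (ii).** We use a hard-core argument (Impagliazzo, 1995; Holenstein, 2005), in the calibrated form of Casacuberta, Dwork and Vadhan (2024). As in Kalai and Kanade (2009) and Feldman (2010), reweighting is implemented by label noise. This is where drift closure is needed.

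Fix a finitely supported prior $\pi$ on $\mathcal F$. Let $a_0,b_0,\gamma$ be the parameters in Proposition 2, and put $a'=\log(e^{a_0}/\gamma+1)$. On pairs $(f,x)$, define
$$\sigma(f,x)=\pi(f)\mu(x)|f(x)|,\qquad h(f,x)=\operatorname{sign}f(x),$$
with $\operatorname{sign}0=1$. The measure $\sigma$ has mass at most one.

We construct $[-1,1]$-valued $(a',b_0)$-functions $g_1,g_2,\dots$ of $(f,x)$. Let $G_t$ be the $\sigma$-conditional mean of $h$ given $(g_1,\dots,g_t)$, taken to be zero on null atoms. The classifier $\operatorname{sign}G_t(f,\cdot)$ has average excess risk
$$e_t=\frac12\int(1-|G_t|)\,d\sigma.$$
We stop when $e_t\le\tau+\delta$. Otherwise, we construct $g_{t+1}$ as follows.

**Step 1: The residual is a drifted task.** Define
$$\tilde f=|f|\,\frac{h-G_t}{1+|G_t|}=f\cdot\frac{1-hG_t}{1+|G_t|}.$$
The last factor lies in $[0,1]$, so $\tilde f\in\mathcal F^\downarrow$. Conditioning on $g_1,\dots,g_t$ gives
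$$\mathbb E_\pi\|\tilde f\|_1=\int\frac{1-G_t^2}{1+|G_t|}\,d\sigma=2e_t>2\tau+2\delta.$$

**Step 2: Extracting cells.** Let $S\subseteq\mathcal X$ have $\mu(S)\ge1-\delta$. Then $\tilde f\mathbf 1_S\in\mathcal F^\downarrow$ and $\mathbb E_\pi\|\tilde f\mathbf 1_S\|_1>2\tau+\delta$. By (1), the learner has average correlation greater than $\delta$ on these tasks. Proposition 2 supplies a set $A$ with $\mu(A)\ge e^{-a_0}$ and a list $\mathcal G$ of size at most $e^{b_0}$ such that
$$\mathbb E_\pi\max_{g\in\mathcal G}\sum_{x\in A\cap S}\mu(x)\tilde f(x)g(x)>\gamma\mu(A).$$
In particular, $\mu(A\cap S)>\gamma e^{-a_0}$.

Start with $S=\mathcal X$. Repeatedly make $A\cap S$ a cell and remove it from $S$, until the removed mass exceeds $\delta$. On each removed cell, let $g_{t+1}(f,\cdot)$ be the maximizing member of its list. On the remainder, set it to zero. This is an $(a',b_0)$-function, and
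$$\mathbb E_\pi\langle\tilde f,g_{t+1}(f,\cdot)\rangle_\mu\ge\gamma\delta.$$

**Step 3: Termination.** Both $G_t$ and $g_{t+1}$ are determined by $(g_1,\dots,g_{t+1})$. Therefore
$$\gamma\delta\le\int(h-G_t)\frac{g_{t+1}}{1+|G_t|}\,d\sigma=\int(G_{t+1}-G_t)\frac{g_{t+1}}{1+|G_t|}\,d\sigma\le\|G_{t+1}-G_t\|_{L^2(\sigma)}.$$
By orthogonality, $\int G_t^2\,d\sigma$ increases by at least $\gamma^2\delta^2$ at each stage. It never exceeds one, so the process stops at some $t\le(\gamma\delta)^{-2}$.

**Step 4: The scheme.** The final classifier $\operatorname{sign}G_t$ is a fixed function of $g_1,\dots,g_t$. Hence it is a $(ta',tb_0)$-function, say $\varphi(x,W(f,\ell(x)))$. Take the fibers of $\ell$ as cells and the functions $\varphi(\cdot,w)$ as lists. This scheme has average loss at most $\tau+\delta$.

For an absolute constant $C$, we have $tb_0\le(2n/\delta)^C$ and $ta'\le(2n/\delta)^C\log^2(2m)$. These bounds do not depend on $\pi$, so the minimax theorem completes the proof. ∎

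### B.4 Proof of Proposition 3 (limits of localization)

(i) Draw $j$ and $\chi$ uniformly, and let $h(x)=\chi(x_j)$. Some fixed scheme has average loss at most $1/4$, that is,
$$\mathbb E\sum_A\mu(A)\max_{g\in\mathcal G_A}\langle h,g\rangle_{\mu_A}\ge\frac12.$$
Let $\sigma_{A,j}$ be the law of $x_j$ under $\mu_A$, and let $U$ be uniform on $[M]$. Subadditivity of entropy gives $\sum_j\mathrm{KL}(\sigma_{A,j}\|U)\le\log(1/\mu(A))$. Averaging over $j$, and over $A$ with weights $\mu(A)$, bounds this divergence by $a/k$.

For each $g$, we can write
$$\langle h,g\rangle_{\mu_A}=\sum_{i\in[M]}\sigma_{A,j}(i)\chi(i)\bar g(i),$$
where $|\bar g|\le1$ and $\bar g$ does not depend on $\chi$. The set of $i$ with $\sigma_{A,j}(i)>M^{-1/2}$ has $U$-mass at most $M^{-1/2}$. By Lemma 1(a), its average contribution is at most $2(a/k+1)/\log M$.

The remaining terms form a Rademacher sum whose squared coefficients sum to at most $M^{-1/2}$. The expected maximum over the list is at most $\sqrt{2b}\,M^{-1/4}$. Thus
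$$\frac12\le\frac{2(a/k+1)}{\log M}+\sqrt{2b}\,M^{-1/4}.$$
One of the two terms is at least $1/4$, which proves (i).

(ii) Let $s$ be a large constant. Using $sM$ corpus points, define $\hat g_j$ by cell retrieval with the partition by $x_j$, the two constant classifiers, and $s$ demonstrations per cell. By Proposition 1, the correct $j$ has expected excess risk at most $2/\sqrt s\le1/16$.

Select $j$ by validation on $v=O(\log2k)$ further examples. This adds at most $\sqrt{\log k/(2v)}\le1/16$. Evaluating every $\hat g_j$ at the query and the validation points, and reading the validation labels, takes at most $ks(v+1)+v$ labels. Their indices depend only on features, so one round suffices.

(iii) Let $k=M=2^{n-1}$. Give $[M]^k$ total mass $1/2$, and spread the remaining mass uniformly over $n-1$ new points. Extend each classifier in $\mathcal H_{k,M}$ so that its labels on these points spell $j$ in binary.

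The learner first opens one example at each new point, which reveals $j$. If the query lies in $[M]^k$, it then opens one example that agrees with the query in coordinate $j$. With $m=O(M)$, all these examples exist with probability at least $99/100$, and the prediction is then correct.

A cover with loss $1/8$ restricts to a cover of $\mathcal H_{k,M}$ with loss $1/4$. For large $n$, part (i) gives $a+b\ge\sqrt M/32=2^{\Omega(n)}$. ∎
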